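\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}[2]{\mathbb{E}_{#1}\left[#2\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Accelerated Min-Max Optimization
with Application to Minimal Bounding Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gokcesu, Gokcesu and Kozat showed that Nesterov's method, applied to a smoothed
maximum of $n$ strongly-convex smooth functions with bounded gradients, reaches
an optimality gap $\delta$ in $O(\sqrt{(\log n)/\delta}\,\log(1/\delta))$
iterations. We give a short, self-contained proof for the same algorithm, with
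weaker hypotheses and a slightly smaller explicit iteration count. The proof
never differentiates the smoothed maximum and never shows that it is smooth. We
bound the exponential by a tangent and by a chord, and then complete one square.
For the minimal bounding sphere of $n$ points in $\RR^d$, the iterates stay in
the convex hull of the points, so a $(1+\eps)$-approximation in
$\tilde O(nd/\sqrt{\eps})$ time follows by substitution.
\end{abstract}

\section{Introduction}

Minimizing the largest of several convex costs is a basic task in facility
location, resource allocation and computational geometry. The maximum is
generally non-smooth, and a standard remedy is to run an accelerated method on a
smooth substitute \cite{NesSmooth}. For structured strongly-convex problems,
Nesterov's excessive gap technique reaches a gap $\delta$ in
$O(1/\sqrt{\delta})$ iterations \cite{NesGap}. Gokcesu, Gokcesu and Kozat
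\cite[Theorem~1]{GGK} obtained this rate, up to logarithmic factors, for any
finite maximum of strongly-convex smooth functions with bounded gradients. Their
theorem is the subject of this paper.

The usual proof of such a result has two stages. The first establishes the
smoothness of the substitute. In \cite{GGK}, this is done by differentiating it
twice, identifying a covariance matrix in the Hessian and bounding the
eigenvalues. One can also use a dual representation and the stability of its
maximizer \cite{NesSmooth,Adly}. The second stage is the convergence theorem for
Nesterov's method, for which \cite{GGK} refers to the estimate sequence argument
in \cite{Bubeck}. Potential functions give shorter proofs of that theorem
\cite{Beck,BansalGupta,Wilson,Liu}. The simplest complete route we know in the
literature is the Hessian calculation followed by one of these, such as
\cite[Theorem~8]{Liu}, adapted to local curvature bounds and to a reference
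point that need not minimize the substitute.

We show that smoothness of the substitute can be bypassed. Acceleration needs an
upper bound on the objective only at the end of each gradient step
\cite[Section~2.2]{NesBook}. At that point, replacing the exponential by its
chord leaves a series of negative terms, and keeping the first term gives
exactly the required decrease. This removes the derivatives of the substitute,
the matrix inequalities and the duality. The second stage is then one chain of
inequalities, which we give in full.

The individual devices are classical. The chord bound is the opening step of
Hoeffding's lemma \cite{Hoeffding}, whose subsequent second-derivative estimate
we do not need. Schapire and Singer \cite{SchapireSinger} use the same chord to
bound the progress of a round of boosting. Our potential is the standard one
\cite{Beck,BansalGupta,Wilson,Liu}. We complete the square as in \cite{Beck} and
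use the convexity of the squared norm as in \cite{NesCoord}. Our contribution is
the shorter proof obtained by combining them.

The application in \cite{GGK} is the minimal bounding sphere. The running time
$\tilde O(nd/\sqrt{\eps})$ was obtained earlier by Saha, Vishwanathan and Zhang
\cite{Saha}. Allen-Zhu, Liao and Yuan \cite{ALY} gave a simpler derivation of it,
as well as a faster randomized method. In \cite[Lemma~7]{GGK}, the gradient bound
for this problem is derived from the convergence estimate, which itself assumes
a gradient bound. We observe instead that the updates are convex combinations,
as the center updates of \cite{Saha} are by design.

We now state the assumptions. The general theorem is proved in
Sections~\ref{sec:bounds} and~\ref{sec:acc}, and the application in
Section~\ref{sec:mbs}. No cited result is used in the proofs.

\subsection{Problem Description and Assumptions}

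Let $n\ge2$, let $f_1,\dots,f_n:\RR^d\to\RR$ be differentiable, and let $x^*$
minimize
\[
  f(x)=\max_{1\le i\le n}f_i(x).
\]
Let $\mathcal K$ be a set containing $x^*$ and the iterates $x_t,y_t$ of
Algorithm~\ref{alg} below. The algorithm receives constants $0<\alpha\le\beta$
and $L>0$ such that, for all $i$ and all $w,y\in\mathcal K$,
\begin{equation}\label{eq:assume}
\begin{gathered}
  \frac{\alpha}{2}\|w-y\|^2
  \le f_i(w)-f_i(y)-\ip{\nabla f_i(y)}{w-y}
  \le\frac{\beta}{2}\|w-y\|^2,\\
  \|\nabla f_i(y)\|\le L .
\end{gathered}
\end{equation}
The hypotheses of \cite{GGK} are that $\alpha I\preceq\nabla^2f_i\preceq\beta I$
and $\|\nabla f_i\|\le L$ on a set containing the convex hull of $x^*$ and the
iterates. By Taylor's theorem, they imply \eqref{eq:assume} on that hull. We need
neither second derivatives nor convexity of $\mathcal K$.

\section{Two Bounds on the Smoothed Max Operator}\label{sec:bounds}

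For a requested gap $\delta>0$, set $s=2\delta^{-1}\log n$ and
\[
  g(x)=\frac1s\log\sum_{i=1}^n e^{sf_i(x)} .
\]
The sum lies between its largest term and $n$ times that term, so
\begin{equation}\label{eq:approx}
  f\le g\le f+\delta/2 .
\end{equation}

\begin{definition}
For $y\in\RR^d$, let $\mathbb E_y$ denote the average over $i$ with the weights
$e^{sf_i(y)}/\sum_j e^{sf_j(y)}$, and let $G(y)=\E{y}{\nabla f_i(y)}$.
\end{definition}

Both of our bounds come from the identity
\begin{equation}\label{eq:ratio}
  g(w)-g(y)=\frac1s\log\E{y}{e^{s(f_i(w)-f_i(y))}} .
\end{equation}

\begin{lemma}[Tangent]\label{lem:lower}
For all $w,y\in\mathcal K$,
\[
  g(y)\le g(w)+\ip{G(y)}{y-w}-\frac{\alpha}{2}\|y-w\|^2 .
\]
\end{lemma}
\begin{proof}
Jensen's inequality in \eqref{eq:ratio} gives
$g(w)-g(y)\ge\E{y}{f_i(w)-f_i(y)}$. Now apply the lower bound in
\eqref{eq:assume}.
\end{proof}

\begin{lemma}[Chord]\label{lem:step}
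Let $B=\beta+sL^2$. If $y$ and $w=y-G(y)/B$ belong to $\mathcal K$, then
\[
  g(w)\le g(y)-\frac{\|G(y)\|^2}{2B}.
\]
\end{lemma}
\begin{proof}
We may assume that $G=G(y)\ne0$. The numbers $u_i=s\ip{\nabla f_i(y)}{G}/B$ have
mean $\mu=s\|G\|^2/B$ under $\mathbb E_y$, and they lie in $[-\lambda,\lambda]$,
where $\lambda=sL\|G\|/B$. On this interval, $e^{-u}$ lies below its chord
$\cosh\lambda-u\lambda^{-1}\sinh\lambda$. Hence
\[
  \E{y}{e^{-u_i}}-1
  \le\cosh\lambda-1-\mu\,\frac{\sinh\lambda}{\lambda}
  =\sum_{k\ge0}\frac{\lambda^{2k}}{(2k+1)!}
      \left(\frac{\lambda^2}{2k+2}-\mu\right)
  \le\frac{\lambda^2}{2}-\mu ,
\]
because $\lambda^2=(sL^2/B)\mu\le\mu$ makes every term of the series negative.
By \eqref{eq:ratio}, the upper bound in \eqref{eq:assume} and $\log a\le a-1$,
\[
  g(w)-g(y)
  \le\frac{\beta\|G\|^2}{2B^2}+\frac1s\log\E{y}{e^{-u_i}}
  \le\frac{(\beta+sL^2)\|G\|^2}{2B^2}-\frac{\|G\|^2}{B}
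  =-\frac{\|G\|^2}{2B}. \qedhere
\]
\end{proof}

\section{Accelerated Optimization from the Two Bounds}\label{sec:acc}

\subsection{Algorithm Description}

Algorithm~\ref{alg} is Algorithm~1 of \cite{GGK}. The quantities written there
as $\alpha_s$, $\tilde\beta_s$, $L_s$, $\beta_s$ and $\kappa_s$ are our
$\alpha$, $\beta$, $L$, $B$ and $\theta^{-2}$.

\begin{algorithm}[ht]
\caption{The min-max optimizer of \cite{GGK}}\label{alg}
\KwIn{$f_1,\dots,f_n$; constants $\alpha,\beta,L$; gap $\delta$; initial point
$x_1$.}
Set $s=2\delta^{-1}\log n$, $B=\beta+sL^2$, $\theta=\sqrt{\alpha/B}$ and
$y_1=x_1$\;
\For{$t=1,2,\dots$}{
  $x_{t+1}=y_t-G(y_t)/B$\;
  $y_{t+1}=x_{t+1}+\frac{1-\theta}{1+\theta}\,(x_{t+1}-x_t)$\;
}
\end{algorithm}

Note that $0<\theta<1$. For the analysis, define $z_t$ by
\begin{equation}\label{eq:z}
  (1+\theta)y_t=x_t+\theta z_t .
\end{equation}
Then $z_1=x_1$, and
\begin{align}
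  y_t-(1-\theta)x_t&=\theta\bigl((1-\theta)z_t+\theta y_t\bigr),
     \label{eq:before}\\
  x_{t+1}-(1-\theta)x_t&=\theta z_{t+1}. \label{eq:after}
\end{align}
Indeed, \eqref{eq:before} is \eqref{eq:z} multiplied by $1-\theta$, and
\eqref{eq:after} is the momentum rule
$(1+\theta)y_{t+1}=2x_{t+1}-(1-\theta)x_t$ inserted into \eqref{eq:z} at time
$t+1$.

\subsection{Convergence Result}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:assume} and let $D=\|x_1-x^*\|$. For every $t\ge1$,
Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
  f(x_t)-f(x^*)\le\frac{\delta}{2}+\|G(y_1)\|\,D\,e^{-\theta(t-1)} .
\end{equation}
In particular, $f(x_t)-f(x^*)\le\delta$ whenever
\begin{equation}\label{eq:count}
  t\ge1+\sqrt{\frac{2L^2\log n}{\alpha\delta}+\frac{\beta}{\alpha}}\;
  \log\frac{2LD}{\delta}.
\end{equation}
\end{theorem}

\begin{proof}
Translate so that $x^*=0$, and write $G=G(y_t)$ and $r=y_t-(1-\theta)x_t$. Apply
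Lemma~\ref{lem:lower} at $y=y_t$, once with $w=x_t$ (dropping the quadratic
term) and once with $w=0$. Average the two inequalities with weights $1-\theta$
and $\theta$, and add Lemma~\ref{lem:step}. This gives the first step of
\begin{align*}
  g(x_{t+1})&-(1-\theta)g(x_t)-\theta g(0)\\
  &\le\ip{G}{r}-\frac{\|G\|^2}{2B}-\frac{\alpha\theta}{2}\|y_t\|^2\\
  &=\frac B2\|r\|^2-\frac B2\|r-G/B\|^2-\frac{\alpha\theta}{2}\|y_t\|^2\\
  &=\frac{\alpha}{2}\Bigl(\|(1-\theta)z_t+\theta y_t\|^2-\|z_{t+1}\|^2
      -\theta\|y_t\|^2\Bigr)\\
  &\le\frac{\alpha}{2}\Bigl((1-\theta)\|z_t\|^2-\|z_{t+1}\|^2\Bigr).
\end{align*}
The third step holds because $r$ and $r-G/B$ are the left sides of
\eqref{eq:before} and \eqref{eq:after}, and $B\theta^2=\alpha$. The last step is
the convexity of $\|\cdot\|^2$.

Thus $\Phi_t=g(x_t)-g(0)+\frac{\alpha}{2}\|z_t\|^2$ satisfies
$\Phi_{t+1}\le(1-\theta)\Phi_t$. Since $x_1=y_1=z_1$, Lemma~\ref{lem:lower} with
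$w=0$ gives $\Phi_1\le\ip{G(y_1)}{x_1}\le\|G(y_1)\|D$. By \eqref{eq:approx},
\[
  f(x_t)-f(0)-\frac{\delta}{2}\le\Phi_t\le(1-\theta)^{t-1}\|G(y_1)\|D ,
\]
which implies \eqref{eq:rate}. Finally, $\|G(y_1)\|\le L$, and the square root
in \eqref{eq:count} equals $1/\theta$.
\end{proof}

The count in \cite[Theorem~1]{GGK} is \eqref{eq:count} with $2LD$ replaced by
the larger quantity $\alpha D^2+2LD$. That theorem therefore follows, including
its constants and its order $O(\sqrt{(\log n)/\delta}\,\log(1/\delta))$.

\subsection{Computational Cost}

An iteration uses one value and one gradient of each $f_i$, together with $n$
exponentials and $O(nd)$ arithmetic operations. If a value and a gradient cost
$O(cd)$ with $c\ge1$, then for fixed $\alpha,\beta,L,D$ the total cost is
$\tilde O(cnd/\sqrt{\delta})$. Here $\tilde O$ hides logarithmic factors,
including the one that \cite{GGK} charges for each exponential.

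\section{$(1+\eps)$-Approximation of the Minimal Bounding Sphere}\label{sec:mbs}

Given points $b_1,\dots,b_n\in\RR^d$, not all equal, let $f_i(x)=\|x-b_i\|^2$
and $\alpha=\beta=2$. The smallest ball centered at $x$ that contains the points
has radius $\sqrt{f(x)}$, and the optimal radius is $R=\sqrt{f(x^*)}$. We take
$\mathcal K$ to be the closed ball of radius $R$ about $x^*$. We start from any
$x_1$ in the convex hull of the points, for instance their mean. Since
$\mathcal K$ contains this hull,
\begin{equation}\label{eq:radius}
  D\le R,\qquad R^2\le f(x_1)\le4R^2 .
\end{equation}

\subsection{Gradient Norm Bound from the Convex Hull}

On $\mathcal K$ we have $\|\nabla f_i(y)\|=2\|y-b_i\|\le4R$, so
\eqref{eq:assume} holds there for every $L\ge4R$. It remains to check that
$\mathcal K$ contains the iterates.

\begin{lemma}\label{lem:hull}
For any $L,\delta>0$, all $x_t$, $y_t$ and $z_t$ lie in the convex hull of
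$b_1,\dots,b_n$.
\end{lemma}
\begin{proof}
Here $y_t-x_{t+1}=G(y_t)/B=\theta^2(y_t-\E{y_t}{b_i})$. Subtracting
\eqref{eq:before} from \eqref{eq:after} therefore gives
\[
  z_{t+1}=(1-\theta)z_t+\theta\,\E{y_t}{b_i}.
\]
By \eqref{eq:after}, $x_{t+1}$ is a convex combination of $x_t$ and $z_{t+1}$.
By \eqref{eq:z}, $y_{t+1}$ is a convex combination of $x_{t+1}$ and $z_{t+1}$.
The claim follows by induction from $x_1=y_1=z_1$.
\end{proof}

\subsection{Convergence Result}

Part (i) below is \cite[Theorem~2]{GGK}. Part (ii) uses only parameters that can
be computed without knowing $R$.

\begin{theorem}
Let $\eps>0$. Algorithm~\ref{alg} achieves $\sqrt{f(x_t)}\le(1+\eps)R$ in each
of the following cases:
\begin{enumerate}
\item[(i)] $\delta=(2\eps+\eps^2)R^2$, $L=6\sqrt{5f(x_1)+\delta/2}$ and
\[
  t\ge1+\sqrt{1+18\left(1+\frac{20}{\eps}\right)\log n}\;
  \log\left(1+\frac4\eps\right);
\]
\item[(ii)] $\delta=\eps f(x_1)/2$, $L=4\sqrt{f(x_1)}$ and
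\[
  t\ge1+\sqrt{1+\frac{32\log n}{\eps}}\;\log\frac{16}{\eps}.
\]
\end{enumerate}
For $\eps\le1$, the required time is $\tilde O(nd/\sqrt{\eps})$ in both cases.
\end{theorem}
\begin{proof}
By \eqref{eq:radius}, both choices satisfy $L\ge4R$ and
$R^2+\delta\le(1+\eps)^2R^2$. By Lemma~\ref{lem:hull}, Theorem~\ref{thm:main}
applies, and $\|G(y_1)\|D\le4R^2$. According to \eqref{eq:rate}, it thus suffices
that
\[
  t\ge1+\sqrt{1+\frac{L^2\log n}{\delta}}\;\log\frac{8R^2}{\delta}.
\]
In case (i), $\delta\ge2\eps R^2$ and \eqref{eq:radius} give
$L^2/\delta\le18+360/\eps$ and $8R^2/\delta\le4/\eps$. In case (ii),
$L^2/\delta=32/\eps$ and $8R^2/\delta\le16/\eps$. Each iteration takes $O(nd)$
arithmetic operations and $n$ exponentials.
\end{proof}

\end{document}
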